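# The Communication Cost of Long Consistent Cycles: Tight Bounds for Distributed Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Long consistent cycles let rotation synchronization tolerate extreme corruption. When the data are distributed, however, a long cycle rarely lies on one machine. We determine the resulting communication cost, up to logarithmic factors, under the uniform corruption model with $n$ nodes, edge probability $p$ and inlier probability $q$. Suppose that $K$ machines sample the measurements, and let $\lambda=npq$. The optimal cost is $\tilde\Theta(n)$ bits for $K\le(1-\epsilon)\lambda$. It jumps to $\tilde\Theta(n+p^{-1}q^{-2})$ at $K=(1+\epsilon)\lambda$. The second term then grows linearly in $K$ until it saturates at $n/q$ for $K=\lambda^2$. The lower bounds are unconditional. They allow unlimited computation and interaction, hold for every compact metrizable group, and exclude even weak recovery. A jump at the same location occurs when the nodes are partitioned into $K$ clusters and $\lambda\le n^{1/10}$.

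## 1. Introduction

A global Structure from Motion pipeline must compute the orientations of $n$ cameras from measured relative rotations. Many of these measurements are grossly wrong, and large collections of them are processed in pieces. Cycle consistency is the main tool against the first difficulty, and distributed synchronization is the usual response to the second.

Li, Shi and Lerman [1] combined the two. Their algorithm LongSync infers corruption levels from long cycles, and they use it to stitch together the solutions of about $0.6\sqrt{np}$ clusters. Under the uniform corruption model (UCM), their sample complexity approaches $p^{-1}q^{-7/3}$, and they ask how to reach the benchmark $p^{-1}q^{-2}$. For exact inliers in $SO(d)$, that benchmark is not a limit for a centralized solver. A consistent cycle is almost surely clean, so $npq\gtrsim\log n$ suffices if cycles of all lengths can be examined.

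This reasoning assumes that all the measurements are in one place. Once they are split, finding a clean cycle requires communication, and a machine does not know which of its measurements are worth sending. It is then unclear how much of the robustness of long cycles survives. The question is delicate because a partial solution lets each machine recognize some of its inliers, which enlarges the partial solution at almost no cost.

We answer the question by matching upper and lower bounds. One consequence gives the benchmark of [1] an exact meaning. If $K\asymp\sqrt{np}$ machines sample the data, then recovery with polylogarithmic communication per camera is possible precisely when $n\gtrsim p^{-1}q^{-2}$, up to logarithmic factors.

### 1.1. Related Work

Spectral synchronization succeeds when $npq^2$ is large [2]. Cycle-edge message passing [3] and LongSync [1] recover the corruption levels exactly under stronger conditions. Wang and Singer [4] observed that enumerating cycles in the complete graph tolerates $q=n^{-1+\epsilon}$. All of these guarantees are centralized.

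Distributed methods include consensus [5], multi-graph stitching [6] and the pipeline of [1]. Tian and How [7] reduce communication through spectral sparsification. We know of no earlier lower bound on the number of bits needed for synchronization with outliers.

The closest lower bounds come from multi-party set disjointness [8, 9] and the distributed data processing inequality of Braverman et al. [10]. These tools have been applied to planted structures in [11, 12]. They proceed by a direct sum, which here means studying one node while the values of all other nodes are revealed. That is a natural route to the bound $n/q$ when $K\gg\lambda^2$. It gives no superlinear bound when $K\ll\lambda^2/\log n$, because some machine can then solve the one-node problem alone. Fei, Minzer and Wang [13, 14] analyze interactive protocols for detecting a planted $\mathbb Z_2$ assignment. Their graphs have bounded degree, so the whole input has only $\tilde O(n)$ bits.

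We use the Hellinger methods of [8, 9, 10] and the pinning idea of [15, 16]. Our stopping rule is modeled on the noisy thresholds of differential privacy [17]. Our measure of progress is reminiscent of the compressed oracle method [18]. The growth phase of our protocol is a form of bootstrap percolation [19].

### 1.2. Contributions of This Work

- We determine the communication complexity of robust rotation synchronization from independently sampled data, up to logarithmic factors. It has three regimes and a sharp transition at $K=npq$.
- We develop a lower bound method that goes beyond direct sums. It shows that no interactive protocol can reach the stage of self-sustaining growth cheaply.
- For the cluster architecture of [1], we locate the same transition when $npq\le n^{1/10}$. Our bounds there are tight when $npq$ is polylogarithmic.

## 2. Problem Formulation and Preliminaries

Let $\mathcal G$ be a compact metrizable group. The ground truth $x=(x_1,\dots,x_n)$ has independent Haar entries. A measurement $Y_{uv}=Y_{vu}^{-1}$ is *clean* with probability $q$, in which case it equals $x_ux_v^{-1}$. Otherwise it is an independent Haar element. Our $q$ is the $q_g$ of [1]. We consider two layouts.

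- **Sample layout.** There are $K\le n$ machines. Each measures each pair independently with probability $p/K$. Thus the machines hold independent UCM samples with a common ground truth, and a pair may be measured more than once.
- **Cluster layout.** The nodes are split into $K\le\sqrt n$ fixed clusters of equal size. Each pair is measured with probability $p$. One machine holds the edges inside each cluster, and one holds the edges between each pair of clusters.

In a *protocol*, the machines write bits on a public board, whose contents determine who writes next. Randomness, local computation and the number of rounds are unrestricted. The *cost* is the maximal length of the transcript $\Pi$. Lower bounds in this model also apply to point-to-point communication.

For $\mathcal G=SO(d)$, a protocol *recovers* $x$ if $\Pi$ determines an estimate $\hat x$ such that, with probability $1-o(1)$,
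$$\max_{u,v}\|\hat x_u\hat x_v^{-1}-x_ux_v^{-1}\|\le n^{-10}.$$
The least cost of recovery is denoted by $\mathrm{CC}$. At the other extreme, a protocol is *uninformative* if
$$\frac1{n^2}\sum_{u\ne v}\mathbb E\,\mathrm{TV}\big(\mathrm{law}(x_ux_v^{-1}\mid\Pi),\ \mathrm{Haar}\big)\to0 .$$
Such a protocol estimates a typical relative rotation no better than a random guess.

### 2.1. Notations and Definitions

We write
$$L=\ln n,\qquad \lambda=npq,\qquad \theta=\lambda/K,\qquad \gamma=\lambda^2/K .$$
Here $\lambda$ is essentially the clean degree of a node, and $\theta$ is its clean degree within one machine. We fix $\epsilon\in(0,1/2]$ and $d\ge2$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\epsilon$ and $d$. Tildes hide powers of $L$, and $\|\cdot\|$ on matrices is the operator norm.

### 2.2. Review of Hellinger Bounds for Protocols

Consider a deterministic protocol with independent inputs. The probability that its transcript begins with a prefix $\pi$ is $\prod_ka_k(\pi)$. The *factor* $a_k(\pi)$ is the probability that the input of machine $k$ is compatible with its bits in $\pi$. Equivalently, it is the product of the conditional probabilities of those bits.

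A *stopping rule* assigns to each prefix a probability of stopping there, equal to one at complete transcripts. Let $\chi(\pi)$ be the probability that the rule stops at $\pi$ and not earlier. For any factors and any rule, $\chi\prod_ka_k$ is a probability law on prefixes.

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The distance $H$ is a metric and obeys data processing. Its square is jointly convex, and $\mathrm{TV}^2\le H^2\le\mathrm{KL}$. For every event $E$,
$$P(E)\le2Q(E)+2H^2(P,Q),\qquad Q\big(|P/Q-1|\ge\tfrac14\big)\lesssim H^2(P,Q).\tag{1}$$
Since $H$ depends only on the product $PQ$, exchanging a factor between two laws leaves it unchanged. This is the *cut-and-paste* property [8]. It implies the following inequality, whose short proof is recalled in §C.

**Lemma 2.1** (Jayram [9]). *Fix a rule $\chi$ and two factors $a_k^0,a_k^1$ for each machine. For a set $A$ of machines let $P_A=\chi\prod_{k\in A}a_k^1\prod_{k\notin A}a_k^0$. Then $H^2(P_{\rm all},P_\emptyset)\le4\sum_kH^2(P_{\{k\}},P_\emptyset)$.*

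We also use Shearer's inequality. Suppose that $X$ has independent coordinates. Let $U$ be a random index set, independent of $(X,W)$, that contains each index with probability at most $\rho$. Then
$$I(X_U;W\mid U)\le\rho\,I(X;W).\tag{2}$$

## 3. Our Method: SeedSync

### 3.1. Seeding and Growth

SeedSync solves a set of seed nodes by long cycles, and then lets individual machines extend the solution. Posted rotations are rounded to accuracy $\delta=e^{-L^3}$, which takes $O(L^3)$ bits each. Two rotations *agree* if they are within $n^2\delta$. Let $C_0$ be a large constant.

**Algorithm 1 (SeedSync).**

1. *Private seed, if $2\le K\le(1-\epsilon)\lambda$.* The first machine finds a longest exactly consistent cycle in its own data and posts estimates for the nodes on it. In the cluster layout this is the machine of the first cluster.
2. *Public seed, if $K>(1-\epsilon)\lambda$.* Let $s=\min\{n,\lceil C_0nL/\gamma\rceil\}$ in the sample layout, and $s=n$ in the cluster layout. Post each measurement inside $\{1,\dots,s\}$ with probability $40L/(spq)$. Accept those lying on a cycle of length at most $C_0L$ whose product agrees with the identity. Estimate the seed nodes along a spanning tree of accepted measurements.
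3. *Growth, for $O(L)$ rounds.* Let $A$ be the nodes estimated in the previous round, initially the seed. Suppose that a machine holds measurements $Y_{vu},Y_{vu'}$ with distinct $u,u'\in A$ and $v$ not yet estimated. If $Y_{vu}\hat x_u$ and $Y_{vu'}\hat x_{u'}$ agree, it posts the former as $\hat x_v$. After a public seed, a round ends once it has produced $2|A|$ nodes, unless $|A|\ge n/10$.

If $K=1$, the only machine performs step 2 internally with $s=n$ and posts the result.

### 3.2. Communication Complexity

Each node's estimate is posted at most once. Only the public seed involves raw measurements, and it posts $O(sL/q)$ of them with high probability. We prove the following in §A.

**Proposition 3.1.** *Let $\mathcal G=SO(d)$ and $\lambda\ge CL$ for a large constant $C$. Then SeedSync recovers $x$. Its cost is $\tilde O(n)$ if $K\le(1-\epsilon)\lambda$. Otherwise its cost is $\tilde O\big(n+\frac nq\min\{1,K/\lambda^2\}\big)$ in the sample layout and $\tilde O(n/q)$ in the cluster layout.*

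## 4. Theory for Uniform Corruption Model

Our main result is that SeedSync is optimal among all protocols.

**Theorem 4.1.** *Consider the sample layout with $\mathcal G=SO(d)$ and $\lambda\ge CL$. Then*
$$\mathrm{CC}=\begin{cases}\tilde\Theta(n), & K\le(1-\epsilon)\lambda,\\[2pt] \tilde\Theta\big(n+\dfrac{K}{np^2q^3}\big), & (1+\epsilon)\lambda\le K\le\lambda^2,\\[2pt] \tilde\Theta(n/q), & K\ge\lambda^2.\end{cases}$$
*Moreover, let $\mathcal G$ be any compact metrizable group, $\lambda\ge1$ and $K\ge(1+\epsilon)\lambda$. Then every protocol of cost at most*
$$\frac{n}{qL^8}\min\{1,K/\lambda^2\}\tag{3}$$
*is uninformative.*

For example, take $p=1$ and $q=n^{-3/4}$. The cost jumps from about $n$ to about $n^{3/2}$ as $K$ crosses $n^{1/4}$, and it reaches $n^{7/4}$ at $K=n^{1/2}$. The lower bound also holds with independent multiplicative noise on the inliers, since the machines could add that noise themselves.

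The next corollary uses the value of $K$ chosen in [1].

**Corollary 4.2.** *In the setting of the first part of Theorem 4.1, let $K\asymp\sqrt{np}$. Then*
$$\mathrm{CC}/n=\tilde\Theta\big(1+\min\{q^{-1},(npq^2)^{-3/2}\}\big).$$
*In particular, $\mathrm{CC}=\tilde O(n)$ if and only if $n=\tilde\Omega(p^{-1}q^{-2})$.*

The transition also occurs when the data are divided by clusters.

**Theorem 4.3.** *Consider the cluster layout with $\mathcal G=SO(d)$ and $CL\le\lambda\le n^{1/10}$.*

- *If $K\le(1-\epsilon)\lambda$, then $\mathrm{CC}=\tilde\Theta(n)$.*
- *If $K\ge(1+\epsilon)\lambda$, then $\tilde\Omega(n/(q\lambda^4))\le\mathrm{CC}\le\tilde O(n/q)$.*
- *If $K\ge\lambda^2L$, then $\mathrm{CC}=\tilde\Theta(n/q)$.*

*The lower bounds hold for every compact metrizable group, and cheaper protocols are uninformative.*

Near the centralized limit, $\lambda$ is polylogarithmic and $n/q$ is the size of the whole input up to logarithmic factors. In that regime, slightly too many clusters force as much communication as sending all the data.

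The main obstacle in the lower bound is a circularity. A machine with one clean measurement at a node $v$ must spend about $1/q$ bits to convey it. A machine with two can recognize them for free, but only if it knows the relative rotation between their other endpoints. So learning is slow provided that little has been learned.

To exploit this, we stop the protocol once it has learned about $t$ nodes, in a sense that discounts the precision to which they are known. The rule depends on the ground truth, so we randomize it to make it insensitive to any single node. We show that the stopped transcript reveals the relative rotations of only $\tilde O(t^2+n)$ pairs to a machine. It follows that the total Hellinger influence of the nodes on the stopped transcript is
$$O(q\cdot\text{cost})+\tilde O(\gamma t^2/n),$$
up to smaller terms. When this is $o(t)$, an Efron–Stein expansion shows that the rule almost never fires. The details are in §B and §C.

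## 5. Conclusion

Distribution is essentially free as long as one machine's clean graph percolates. Past that point, the machines must pay about $1/q$ bits per node until they have solved about $\min\{n,nK/\lambda^2\}$ nodes, however they interact.

Three limitations remain. Our protocol searches exhaustively for its seed, so the best cost achievable in polynomial time is open. The upper bounds assume exact inliers. In the cluster layout, our bounds differ by a power of $\lambda$ when $\lambda<K<\lambda^2L$.

# Supplementary Material

## A. Proof for the Correctness and Cost of SeedSync

We use two facts that hold with high probability for an Erdős–Rényi graph on $N\to\infty$ nodes. If its mean degree is at least $1+\epsilon$, it has a cycle of length $\Omega(N)$ [20]. If its mean degree is at least $5\ln N$, it is connected with diameter $O(\ln N)$ [21].

**Tests.** Consider a test that involves a corrupted measurement, evaluated with unrounded measurements and true node values. It compares a Haar element with an independent element. A ball of radius $n^3\delta$ has measure $O(n^3\delta)$, and there are $e^{O(L^2)}$ possible tests in steps 2 and 3. So with high probability none of these tests passes, even with tolerance $n^3\delta$. In step 1, exactly consistent cycles are almost surely clean.

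By induction, all estimates are within $2n\delta$ of the truth up to one global rotation, and exactly the clean tests pass. It remains to show that every node is reached.

**One round of growth.** The pairs between $A$ and the unestimated nodes have not been examined before, except by the machine that found a private seed. Suppose that a node has a binomial number of clean measurements into $A$ in one machine, with mean $\beta$ and at least two trials. That machine misses the node with probability at most
$$(1+\beta/2)e^{-\beta/2}\le\exp(-c\min\{\beta,\beta^2\}).\tag{4}$$
These events are independent across nodes and machines.

**Public seed.** Here $\theta\le2$, so $spq\ge\min\{\lambda,C_0L/2\}\ge40L$ and the posting probability is at most one. Color the posted measurements red or blue at random. With high probability, each color's clean graph on the seed is connected with diameter $O(L)$. Every clean red measurement then closes a short cycle with a blue path, where cycles of length two are allowed. So the whole seed is estimated. This also covers $K=1$.

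If $s<n$, then $\gamma s/n\ge C_0L$. For $a=|A|\ge s$, apply (4) with $\beta=\theta a/n$ to all $K$ machines. A node is missed with probability at most
$$\exp(-c'\gamma a^2/n^2)\le\exp(-c'C_0La/n).$$
While $a<n/10$, at least $4n/5$ nodes are unestimated, and at least $4a$ of them are found in expectation. The round therefore produces $2a$ nodes except with probability $e^{-\Omega(a)}$. These probabilities sum to $o(1)$. Once $a\ge n/10$, each remaining node is missed with probability at most $n^{-2}$.

**Private seed.** Here $\theta\ge1+\epsilon$. In the sample layout the seed has $\Omega(n)$ nodes. By (4), the other $K-1$ machines all miss a given node with probability $e^{-\Omega(\theta(K-1))}\le n^{-2}$.

In the cluster layout the seed is a constant fraction of the first cluster. With high probability, the first round reaches a constant fraction of every other cluster, since clusters have at least $\sqrt n$ nodes. The same estimate then applies to the second round.

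Finally, we abort if the cost exceeds the stated bound, which happens with probability $o(1)$. ∎

## B. Main Theory

Call a pair that a machine may measure a *slot* of that machine. In both layouts, slots are filled independently with some probability $r$. Each node has slots in at most $K$ machines, and it has $m-1$ or $m$ slots in each of them. We have $(m,r)=(n,p/K)$ in the sample layout and $(m,r)=(n/K,p)$ in the cluster layout. In both cases $rqm=\theta$.

**Theorem B.1.** *Let $\mathcal G$ be a compact metrizable group, $\lambda\ge1$, $K\ge(1+\epsilon)\lambda$ and $q\le1/L$. Let $t\in[n^{2/5},n]$ be an integer such that*
$$\Delta:=n\gamma\min\Big\{1,\ \frac{t^2L^4}{m^2}+\frac Lm\Big\}=o(t).$$
*Then every protocol of cost $B\le t/(qL)$ is uninformative.*

All estimates below are uniform over protocols. By conditioning on the coins and padding, we may assume that the protocol is deterministic and has length exactly $B$. Since $q\ge1/n$, we have $B+1\le n^2$.

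### B.1. The Stopped Transcript

Let $a_k(\pi)$ be the factor of machine $k$ given $x$. Let $a_k^v(\pi)$ be its factor after all its measurements at node $v$ are replaced by fresh Haar elements. We suppress the dependence on $x$ and put
$$P=\prod_ka_k,\qquad Q^v=\prod_ka_k^v,\qquad \omega_k=\prod_{j\ne k}a_j,\qquad \omega_k^v=\prod_{j\ne k}a_j^v .$$

Let $T=40tL$. Let $\mathcal S$ be the family of node sets of size at most $t$, so that $M=|\mathcal S|\le n^{2t}=e^{T/20}$. Define
$$P_S=\mathbb E[P\mid x_S],\qquad R=\sum_{S\in\mathcal S}P_S,\qquad R^v=\sum_{S\in\mathcal S,\ v\notin S}P_S .$$
The ratio $P/R$ is large when no $t$ nodes explain the transcript. We use three stopping rules at incomplete prefixes. A ratio with zero denominator is read as $\infty$.

- The rule $\chi$ stops with odds $(e^{-T}P/R)^{1/t}$.
- The rule $\chi^v$ stops with odds $(e^{-T}Q^v/R^v)^{1/t}$.
- The rule $\tilde\chi^v$ is the same as $\chi^v$, except that it always stops at an *unfaithful* prefix. This is a prefix where $\mathbb E_{x_v}\omega_k<\omega_k^v/4$ for some $k$.

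None of $Q^v,\chi^v,\tilde\chi^v$ depends on $x_v$. We measure the effect of restoring the true measurements at $v$ in machine $k$ alone by
$$\eta_{k,v}=\mathbb E\,H^2\big(\omega_k^va_k\tilde\chi^v,\ Q^v\tilde\chi^v\big).$$

**Lemma B.2.** *For every node $v$,* $\ \mathbb E\,H^2(P\chi,Q^v\chi^v)\lesssim\sum_k\eta_{k,v}+L^2/t^2$.

For fixed $k$ and $v$, define the following random variables.

- $Z$ lists the positions and values of the clean measurements of machine $k$ that avoid $v$.
- $J$ is the set of clean neighbors of $v$ in machine $k$, and $z=(x_vx_u^{-1})_{u\in J}$.
- $b_0$ is the factor of machine $k$ given $Z$ when its measurements at $v$ are Haar. The filled slots at $v$ are averaged over, so $b_0$ does not depend on $J$.
- $\tilde\Pi$ is drawn, given $(x,Z,J)$, from the law $wb_0$, where $w=\omega_k^v\tilde\chi^v$.

Thus $J$ is independent of $(x,Z,\tilde\Pi)$. Given $x$, the law of $\tilde\Pi$ is $Q^v\tilde\chi^v$. Let $\mathcal D$ be the event that the nodes of $J$ lie in distinct components of the graph $Z$. Set
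$$e_{k,v}=\mathbb P(\mathcal D^c)+\mathbb E\big[H^2\big(\mathrm{law}(z\mid Z,J,\tilde\Pi),\mathrm{Haar}^J\big);\ \mathcal D\big].$$
This measures how well machine $k$ could recognize clean measurements at $v$.

**Lemma B.3.** $\ \sum_{k,v}\eta_{k,v}\lesssim q(B+1)+\sum_{k,v}e_{k,v}$.

**Lemma B.4.** $\ e_{k,v}\lesssim\theta^2\min\{1,\ t^2L^4/m^2+L/m\}$. *Consequently* $\sum_{k,v}e_{k,v}\lesssim\Delta$.

The three lemmas are proved in §C.

### B.2. Proof of Theorem B.1

The lemmas give
$$\mathcal I:=\sum_v\mathbb E\,H^2(P\chi,Q^v\chi^v)\lesssim q(B+1)+\Delta+nL^2/t^2=o(t).$$

We first show that $\chi$ rarely stops early. Let $F(\pi,x)=\sqrt{P(\pi)\chi(\pi)}$, with the norm $\|F\|^2=\sum_\pi\mathbb EF^2$. Its orthogonal Efron–Stein decomposition in $x$ is
$$F=\sum_SF_S,\qquad F_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\,\mathbb E[F\mid x_U].$$
Since $\sqrt{Q^v\chi^v}$ does not depend on $x_v$,
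$$\sum_S|S|\,\|F_S\|^2=\sum_v\|F-\mathbb E_{x_v}F\|^2\le\mathcal I .$$
Hence $F^{\le t}=\sum_{S\in\mathcal S}F_S$ satisfies $\|F-F^{\le t}\|^2\le\mathcal I/t=o(1)$.

By Jensen's inequality, $\mathbb E[F\mid x_U]\le\sqrt{P_U}\le\sqrt R$ for $U\in\mathcal S$. Therefore $|F^{\le t}|\le M^2\sqrt R$. On the set $\mathcal H=\{P\ge e^{T/2}R\}$ this gives
$$\|F^{\le t}1_{\mathcal H}\|^2\le M^4e^{-T/2}\sum_\pi\mathbb EP(\pi)=M^4e^{-T/2}(B+1)=o(1).$$
So the probability $\|F1_{\mathcal H}\|^2$ of stopping in $\mathcal H$ is $o(1)$. Outside $\mathcal H$, the odds of stopping early are at most $n^{-20}$ per step. The stopped transcript $\hat\Pi$ therefore equals $\Pi$ with probability $1-o(1)$.

Under $Q^v\chi^v$, the element $x_ux_v^{-1}$ is Haar and independent of the stopped transcript. Since $\mathrm{TV}\le H$,
$$\frac1{n^2}\sum_{u\ne v}\mathbb E\,\mathrm{TV}\big(\mathrm{law}(x_ux_v^{-1}\mid\Pi),\mathrm{Haar}\big)\le2\sqrt{\mathcal I/n}+2\,\mathbb P(\hat\Pi\ne\Pi)=o(1).\qquad∎$$

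### B.3. Proofs of the Results in Section 4

The upper bounds are Proposition 3.1. Every protocol of cost $B\le n/L$ is uninformative. Indeed, by (2) the average of $I(x_u,x_v;\Pi)$ over pairs is at most $2B/n$, and Pinsker's inequality applies. We call this the trivial bound. It gives all the $\tilde\Omega(n)$ terms.

**Theorem 4.1.** Let $\Gamma=\max\{1,\gamma\}$, so that (3) equals $n/(q\Gamma L^8)$. If $q\Gamma\ge L^{-7}$, the trivial bound applies. Otherwise $q\le L^{-7}$. Also $\Gamma\le\lambda\le nq$, so $\Gamma^2\le n/L^7$.

Take $t=\lfloor n/(\Gamma L^5)\rfloor$, which exceeds $n^{2/5}$. With $m=n$,
$$\Delta\le\gamma t^2L^4/n+\gamma L\lesssim t/L .$$
Theorem B.1 now proves (3).

**Corollary 4.2.** Put $\sigma=npq^2$. Then $\theta\asymp\sqrt\sigma$ and $1/(q\gamma)\asymp\sigma^{-3/2}$. If $K<(1+\epsilon)\lambda$, then $\sigma\gtrsim1$ and Proposition 3.1 gives $\tilde O(n)$. Otherwise Theorem 4.1 gives the formula. The last assertion follows from $q^{-1}\ge\sigma^{-1}$.

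**Theorem 4.3.** If $q>1/L$, the trivial bound suffices. Otherwise we apply Theorem B.1 with $m=n/K$. For $K\ge\lambda^2L$, take $t=n$, so that $\Delta\le n\gamma\le t/L$. For $K<\lambda^2L$, take $t=\lfloor n/(\lambda^4L^6)\rfloor\ge n^{2/5}$, so that
$$\Delta\le\lambda^2Kt^2L^4/n+\lambda^2L\lesssim t/L.\qquad∎$$

## C. Proofs of Auxiliary Results

### Proof of Lemma 2.1

Add silent machines to make their number a power of two. For disjoint sets $A_1,\dots,A_N$, the Euclidean structure of $H$ gives
$$\sum_{i<j}H^2(P_{A_i},P_{A_j})\le N\sum_iH^2(P_{A_i},P_\emptyset).$$
By cut-and-paste, $H(P_{A_i},P_{A_j})=H(P_{A_i\cup A_j},P_\emptyset)$. Merging the sets along a random perfect matching therefore multiplies $\sum_iH^2(P_{A_i},P_\emptyset)$ by at most $N/(N-1)$ in expectation. Start from singletons, iterate, and use $\prod_{i\ge1}(1-2^{-i})^{-1}<4$. ∎

### Proof of Lemma B.2

Write $\eta=\sum_k\eta_{k,v}$, and let
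$$\tilde P=P\tilde\chi^v,\qquad \tilde Q=Q^v\tilde\chi^v,\qquad \tilde P_k=\omega_k^va_k\tilde\chi^v .$$
Lemma 2.1 gives $\mathbb EH^2(\tilde P,\tilde Q)\le4\eta$.

Call a prefix *bad* if (i) it is unfaithful, or (ii) $P\notin[Q^v/2,2Q^v]$, or (iii) $R>n^{10}R^v$. For a law $\mu$ on stopped transcripts, let $\mu^\circ$ be the law after truncation at the first bad prefix. Then $(Q^v\chi^v)^\circ=\tilde Q^\circ$ and $(P\chi^v)^\circ=\tilde P^\circ$. By data processing, $\mathbb EH^2(\tilde P^\circ,\tilde Q^\circ)\le4\eta$.

We bound the probability that $\tilde Q^\circ$ ends at a bad prefix. Under $\tilde Q$, the element $x_v$ is Haar and independent of the path and the other nodes.

(i) An unfaithful prefix is where $\tilde Q$ stops. For a machine $k$ that witnesses unfaithfulness, Markov's inequality gives $\omega_k<\omega_k^v/2$ with probability at least $1/2$ over $x_v$. Since
$$\tilde P/\tilde Q=(\omega_k/\omega_k^v)\,(\tilde P_k/\tilde Q),$$
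either $\tilde P/\tilde Q\le3/4$ or $\tilde P_k/\tilde Q\ge5/4$ then holds. By (1) and a union bound over $k$, this case has probability $O(\eta)$.

(ii) This case has probability $O(\eta)$, by (1) applied to $\tilde P^\circ$ and $\tilde Q^\circ$.

(iii) We have $\mathbb E_{x_v}R\le2R^v$. By Markov's inequality, this case has probability at most $2n^{-10}(B+1)\le2n^{-8}$.

Next compare $(P\chi)^\circ$ with $(P\chi^v)^\circ$. They differ only in the stopping coins at prefixes that are not bad. There the two log-odds differ by at most $\zeta=11L/t\le1$. If the first coin stops with probability $h$, the KL divergence between the coins is at most $2\zeta^2h$. The expected sum of $h$ over the tossed coins is at most one. The chain rule gives $H^2((P\chi)^\circ,\tilde P^\circ)\le2\zeta^2$, and hence
$$\mathbb EH^2\big((P\chi)^\circ,\tilde Q^\circ\big)\lesssim\eta+\zeta^2 .$$

Finally, truncation changes only paths that meet a bad prefix. So for any $\mu,\nu$, by (1),
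$$H^2(\mu,\nu)\le H^2(\mu^\circ,\nu^\circ)+\mu^\circ(\text{bad})+\nu^\circ(\text{bad})\le3H^2(\mu^\circ,\nu^\circ)+3\nu^\circ(\text{bad}).$$
Take $\mu=P\chi$ and $\nu=Q^v\chi^v$, and note that $n^{-8}\le\zeta^2$. ∎

### Proof of Lemma B.3

Fix $k$ and $v$, and let $Y_{k,v}$ be the contents of the slots of machine $k$ at $v$. Given $Z$, we can write
$$x_u=y_u\,g_{c(u)}.\tag{5}$$
Here $c(u)$ is the component of $u$ in $Z$, the $y_u$ are determined by $Z$, and the $g_c$ are independent Haar elements. Hence, on $\mathcal D$, the vector $z$ is Haar on $\mathcal G^J$ given $(Z,J)$.

**Step 1: decoupling.** For $\xi\in\mathcal G^J$, let $b_\xi$ be the factor of machine $k$ given $Z$ and $J$ when the slots from $v$ to $J$ hold $\xi$. Its other slots at $v$ are conditioned on not being clean. Then $a_k=\mathbb E[b_z\mid x]$ and $a_k^v=\mathbb E[b_0\mid x]$.

Put $w_1=\mathbb E[w\mid Z,J,z]$ and $w_0=\mathbb E[w\mid Z]$. The expression $H^2(wb,wb')=\sum_\pi w(\sqrt b-\sqrt{b'})^2$ is convex in $(b,b')$ and linear in $w$. Therefore
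$$\eta_{k,v}\le\mathbb EH^2(wb_z,wb_0)=\mathbb EH^2(w_1b_z,w_1b_0).$$
Each of $w_0,w_1$ times each of $b_0,b_z$ is a probability law. Cut-and-paste gives $H(w_1b_z,w_0b_0)=H(w_0b_z,w_1b_0)$. Two triangle inequalities then yield
$$H(w_1b_z,w_1b_0)\le H(w_0b_z,w_0b_0)+2H(w_1b_0,w_0b_0).$$

On $\mathcal D$, the ratio $w_1/w_0$ is the density of $z$ given $(Z,J,\tilde\Pi)$. So the second term on $\mathcal D$, together with the event $\mathcal D^c$, contributes $O(e_{k,v})$. In the first term, on $\mathcal D$ we may replace $z$ by a fresh Haar vector $z'$. Using linearity in $w$ again,
$$\eta_{k,v}\lesssim\mathbb EH^2(wb_{z'},wb_0)+e_{k,v}.\tag{6}$$

**Step 2: the factor $q$.** Run the protocol with Haar measurements at $v$ in all machines, and stop it by $\tilde\chi^v$. Given $(x,Z)$, the result $\tilde\Pi$ has law $wb_0$. Mark each slot of $Y_{k,v}$ independently with probability $q$. The marked filled slots and their values have the law of $(J,z')$. Given them, $\tilde\Pi$ has law $wb_{z'}$. By $H^2\le\mathrm{KL}$ and (2),
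$$\mathbb EH^2(wb_{z'},wb_0)\le q\,I(Y_{k,v};\tilde\Pi\mid x,Z).\tag{7}$$

**Step 3: restoring the other machines.** Let $i(\pi,Z)$ be the conditional mutual information between $Y_{k,v}$ and the bit following $\pi$. It vanishes unless machine $k$ writes that bit. It depends neither on $x$ nor on the other machines' input laws.

The rule continues only at faithful prefixes, where $\omega_k^v\le4\mathbb E_{x_v}\omega_k$. Moreover $x_v$ is independent of $Z$ and the other nodes. The chain rule gives
$$I(Y_{k,v};\tilde\Pi\mid x,Z)\le\mathbb E\sum_{\pi\text{ faithful}}\omega_k^v\,b_0\,i\ \le\ 4\,\mathbb E\sum_\pi\omega_k\,b_0\,i=:4I_{k,v}.\tag{8}$$
The quantity $I_{k,v}$ equals $I(Y_{k,v};\Pi\mid x,Z)$ for the unstopped protocol in which only machine $k$ has its measurements at $v$ replaced.

**Step 4: summing in the true model.** Let $\mu$ be the law of $Y_{k,v}$ with Haar measurements. Let $\mu_0$ be its true law given $J=\emptyset$. If $N$ slots are filled, then $d\mu/d\mu_0\le(1-q)^{-N}$. This is $O(1)$ on the event $E=\{N\le20/q\}$. Since $\mathbb E_\mu N\le1/q$, a Chernoff bound gives $\mu(E^c)\le2^{-20/q}\le n^{-13}$.

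Fix $(x,Z)$, and let $W$ be the channel from $Y_{k,v}$ to $\Pi$. Write $I_\mu$ and $I_{\mu_0}$ for its mutual information under the two input laws. Conditioning on $1_E$ gives
$$I_\mu\le O(n^{-12})+\mu(E^c)B+\int_E\mathrm{KL}(W_y\,\|\,\mu_0W)\,d\mu(y)\lesssim n^{-10}+I_{\mu_0}.$$

Let $\mathcal C_k$ be the set of clean slots of machine $k$, and let $Y_k$ be its whole input. We have $\mathbb P(J=\emptyset)\ge1-\theta\gtrsim1$. So, with information now computed in the true model,
$$I_{k,v}\lesssim n^{-10}+I(Y_{k,v};\Pi\mid x,\mathcal C_k).$$
Given $(x,\mathcal C_k)$, the slots are independent and each belongs to two nodes. Given $x$, the machines' inputs are independent, and $\Pi$ depends on $\mathcal C_k$ only through $Y_k$. Two applications of (2) give
$$\sum_{k,v}I(Y_{k,v};\Pi\mid x,\mathcal C_k)\le2\sum_kI(Y_k;\Pi\mid x,\mathcal C_k)\le2\sum_kI(Y_k;\Pi\mid x)\le2B .$$
Combining this with (6)–(8) proves the lemma. ∎

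### Relative Values Are Revealed Only at Second Order

The source of the term $t^2/m^2$ is the following lemma.

**Lemma C.1.** *Let $(g_c)$ be a finite family of $\mathcal G$-valued random variables, and let $\tau\ge1$. Suppose that at most $\tau$ of them are constant and that the others have joint Haar density at most $e^\tau$. Let $g$ be an independent Haar element. Let $c_1,\dots,c_j$ be i.i.d. indices, independent of these variables, whose point probabilities are at most $\rho$. If $\nu$ is the law of $(g_{c_1}g,\dots,g_{c_j}g)$ given the indices, then*
$$\mathbb E\,H^2(\nu,\mathrm{Haar}^j)\lesssim j^4(\rho^2\tau^2+\rho).$$

*Proof.* **Product laws.** First let $h_1,\dots,h_j$ be independent with laws $\nu_i$. Let $\varepsilon_i\in[0,1]$ satisfy $\varepsilon_i\ge\min\{1,\mathrm{KL}(\nu_i\|\mathrm{Haar})\}$, and put $V=\sum_{i<l}\varepsilon_i\varepsilon_l$. We claim that
$$H^2\big(\mathrm{law}(h_1g,\dots,h_jg),\mathrm{Haar}^j\big)\lesssim j^2V.\tag{9}$$

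If some $\varepsilon_i=1$, condition on $h_i$ and $h_ig$. The latter is Haar and independent of all the $h_l$. The other coordinates are then translates of independent variables. So the left side is at most $\sum_{l\ne i}H^2(\nu_l,\mathrm{Haar})\le2V$.

Otherwise each $\nu_i$ has a density. Write $\sqrt{\nu_i}=\alpha_i+\phi_i$ with $\alpha_i$ constant and $\int\phi_i=0$. Then $\|\phi_i\|_2^2=1-\alpha_i^2\le\varepsilon_i$. Expand $\Phi=\prod_i(\alpha_i+\phi_i)$, and let $\Phi_1$ consist of the terms with at most one $\phi_i$. Orthogonality gives $\|\Phi-\Phi_1\|_2^2\le\min\{1,V\}$.

Let $\mathcal A$ average a function over a common right multiplication. The law in (9) has density $\mathcal A(\Phi^2)$, and
$$\big\|\sqrt{\mathcal A(\Phi^2)}-\sqrt{\mathcal A(\Phi_1^2)}\big\|_2\le\|\Phi-\Phi_1\|_2 .$$
Under $\mathcal A$, the terms of $\Phi_1^2$ that depend on at most one coordinate average to $\|\Phi_1\|_2^2$ in total. Also $|\mathcal A(\phi_i\phi_l)|\le\sqrt{\varepsilon_i\varepsilon_l}$ by Cauchy–Schwarz. So, pointwise,
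$$\big|\sqrt{\mathcal A(\Phi_1^2)}-1\big|\le\big|\mathcal A(\Phi_1^2)-1\big|\le\min\{1,V\}+2\sum_{i<l}\sqrt{\varepsilon_i\varepsilon_l}\lesssim j\sqrt V .$$
This proves (9).

**Pinning.** Increase $\tau$ to an integer with $\tau\ge\rho^{-1/2}$. It now suffices to prove the bound $O(j^4\rho^2\tau^2)$. We may assume $j^2\rho\tau\le1$, which implies $j\le\tau$.

Extend the indices to an i.i.d. sequence $c_0,c_1,c_2,\dots$. At time $s$, reveal $c_1,\dots,c_s$ and the corresponding variables. Call an index *free* if its variable is neither one of the constants nor revealed. For a free index $c$, let $\kappa_s(c)$ be the KL divergence of the conditional law of $g_c$ from Haar. For other indices let $\kappa_s(c)=0$.

Let $f_s$ be the joint density of the distinct revealed nonconstant variables, evaluated at their values. Then $\mathbb E[1/f_s]\le1$. The free variables have conditional density at most $e^\tau/f_s$. By superadditivity of KL divergence from a product law,
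$$\Sigma_s:=\sum_c\kappa_s(c)\le\tau+\ln(1/f_s).$$
Therefore $\mathbb E\Sigma_s\le\tau$ and $\mathbb E\Sigma_s^2\lesssim\tau^2$.

Put $D_s=\mathbb E\kappa_s(c_0)\le\rho\tau$. Let $I_s$ be the expected conditional mutual information between $g_{c_0}$ and $g_{c_{s+1}}$ at time $s$, on the event $c_0\ne c_{s+1}$. The chain rule gives $D_{s+1}\ge(1-\rho)D_s+I_s$. Summing,
$$\sum_{s<2\tau}I_s\le\rho\tau+2\rho^2\tau^2\le3\rho\tau .$$
So some $s<\tau$ satisfies $I_s+\dots+I_{s+j-1}\le3j\rho$.

Use $c_{s+1},\dots,c_{s+j}$ as the tuple. By convexity we may condition on time $s$. The tuple has a repeated index with probability at most $j^2\rho$. On the complementary event, the chain rule bounds the expected KL divergence of its conditional law from the product of its marginals by $j(I_s+\dots+I_{s+j-1})\le3j^2\rho$.

Apply (9) to this product, with $\varepsilon_i=\min\{1,\kappa_s(c_{s+i})\}$ for free indices and $\varepsilon_i=1$ otherwise. Given time $s$, the $\varepsilon_i$ are i.i.d. with mean at most $\rho(\Sigma_s+2\tau)$. Thus $\mathbb EV\lesssim j^2\rho^2\tau^2$. Data processing and the triangle inequality complete the proof. ∎

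### Proof of Lemma B.4

If $|J|\le1$, then $\mathcal D$ holds and $z$ is conditionally Haar, because $x_v$ is independent of everything else. So only $|J|\ge2$ contributes. Since $|J|$ is binomial with mean at most $\theta\le1$,
$$\mathbb E\big[|J|^4;\ |J|\ge2\big]\lesssim\theta^2.\tag{10}$$
In particular $e_{k,v}\lesssim\theta^2$. We now prove the other bound. The exceptional events below have probability $O(n^{-10})$ and are independent of $J$, so they contribute only $O(\theta^2n^{-10})$.

**Components are small.** Exploration of $Z$ is dominated by a binomial branching process of mean $\theta\le1/(1+\epsilon)$. So outside an exceptional event all components have size $O(L)$. The component of a uniformly random slot-neighbor of $v$ then has point probabilities at most $\rho=O(L/m)$.

**Few nodes explain the other machines' bits.** For $S\in\mathcal S$ with $v\notin S$, write $P_S=\bar a_S\bar\omega_S$. Here $\bar a_S$ is the product of the conditional probabilities under $P_S$ of the bits of machine $k$, and $\bar\omega_S$ is the product for the remaining bits. Undefined conditional probabilities are set to $1/2$. Both functions depend on $x$ only through $x_S$.

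Let $\pi=\tilde\Pi$, and let $\pi^-$ be its parent. The empty prefix is its own parent. Outside exceptional events, the following two bounds hold at $\pi^-$.

- We have $Q^v\le e^{2T}R^v$. Indeed, the rule continues past the first violation with probability at most $n^{-40}$.
- We have $\bar a_S\le n^{10}Ma_k^v$ for every $S$. Indeed, $\bar a_S/a_k^v$ is the likelihood ratio of the transcript law $\omega_k^v\bar a_S$ to $Q^v$. It is therefore a nonnegative supermartingale under $Q^v$, and we apply the maximal inequality and a union bound.

Let $\hat S$ maximize $\bar\omega_S(\pi^-)$, with ties broken in a fixed order. Since $n^{10}M^2\le e^T$, the two bounds imply the event
$$E=\big\{\omega_k^v(\pi^-)\le e^{3T}\,\bar\omega_{\hat S}(\pi^-)\big\}.$$
Neither $\hat S$ nor $E$ depends on $x_v$.

**The posterior has bounded density.** Condition on $\mathcal W=(Z,\tilde\Pi,\hat S,x_{\hat S},1_E)$. Define
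$$D(\pi,S)=\bar\omega_S(\pi^-)\,b_0(\pi^-),\qquad N(\pi,S)=\mathbb P(\tilde\Pi=\pi,\ \hat S=S,\ E\mid Z,x_S).$$
Factors do not increase along a path. So on $E$, Bayes' rule shows that the posterior of $x$ has density
$$\frac{w(\pi)\,b_0(\pi)\,1\{\hat S=S,\ E\}}{N(\pi,S)}\le e^{3T}\,\frac{D(\pi,S)}{N(\pi,S)}$$
with respect to the law of $x$ given $(Z,x_S)$.

The product $\bar\omega_Sb_0$ is a transcript law, so $\sum_\pi D(\pi,S)\le2B+1$. It follows that
$$\mathbb E\big[D(\tilde\Pi,\hat S)/N(\tilde\Pi,\hat S);\ E\big]\le M(2B+1).$$
By Markov's inequality, the posterior density is at most $e^{4T}$ outside one more exceptional event.

**Conclusion.** Consider the representation (5) of the nodes other than $v$, given such a value of $\mathcal W$. At most $t$ of the $g_c$ are fixed, namely those whose components meet $\hat S$. The others have joint Haar density at most $e^{4T}$. The element $x_v$ is still an independent Haar element, and
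$$z_u^{-1}=y_u\,g_{c(u)}\,x_v^{-1}.$$

Given $|J|=j$, a random ordering of $J$ is within total variation $O(j^2/m)$ of $j$ independent uniform slot-neighbors of $v$. In particular, $\mathcal D$ fails with probability $O(j^2\rho)$. By convexity, conditioning on $\mathcal W$ can only increase the expected squared Hellinger distance in $e_{k,v}$. Lemma C.1 with $\tau=4T$ and $g=x_v^{-1}$ bounds the total contribution, given $|J|=j$, by
$$O\big(j^4(\rho^2T^2+\rho)\big)=O\big(j^4(t^2L^4/m^2+L/m)\big).$$
Averaging with (10) proves the bound on $e_{k,v}$.

Finally, $e_{k,v}=0$ unless machine $k$ has slots at $v$. There are at most $nK$ such pairs $(k,v)$, and $K\theta^2=\gamma$. Hence $\sum_{k,v}e_{k,v}\lesssim\Delta$. ∎
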